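# Two Concurrent Shufflers Match a Trusted Curator: Multi-Tier Differential Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the concurrent shuffle model, $n$ users arrive one at a time, write to $k$ shufflers, and leave, while an untrusted server publishes a running count. The best known error is $\tilde O(n^{1/(2k+1)})$, which is optimal when users randomize separately for each shuffler. We determine the optimal error of unrestricted protocols up to logarithmic factors, for every $k$ and every number $t$ of users colluding with the server. For a constant privacy budget it is $n^{1/3}+\min\{t,\sqrt n\}$ with one shuffler, $1+\sqrt t+\min\{t,n^{1/4}\}$ with two, and $1+\sqrt t$ with three or more. Without collusion, the error for two shufflers thus falls from $\tilde O(n^{1/5})$ to $O(\log^2 n)$. Our method, Relayed Multi-Tier Aggregation (`RMTA`), aggregates over a hierarchy of time intervals, whose secure servers it emulates. It also lets two shufflers run any finite trusted-curator mechanism with a delay of $6t+2$ steps.

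## I. Introduction

Many applications of differential privacy (DP) must update a statistic whenever a user arrives. A trusted curator can maintain a count with polylogarithmic error [3], [4], whereas local randomization costs about $\sqrt n$. Shuffling [5] closes this gap for a single release. It fits streams less well, because a shuffler reveals nothing until it is flushed and remembers nothing afterwards.

Tenenbaum, Kaplan, Mansour and Stemmer [2] therefore proposed running $k$ shufflers on overlapping batches. They obtained error $\tilde O(n^{1/(2k+1)})$ and a matching lower bound, and reached polylogarithmic error with about $\log n$ shufflers. In their formulation each shuffler runs a mechanism of its own, so a user randomizes separately for each one. The trust assumptions do not require this: a user can reuse its private coins across shufflers at no cost. The power of such protocols is not determined by [2], which leads to the following question:

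> ***How many concurrent shufflers does it take to match a trusted curator, and how does the answer change when users collude?***

**Related Works**: A related hierarchy appears in the multi-tier DP scheme of Chen, Lin, Han and Brinton [1], which extends hierarchical DP [6]. There, aggregates pass between secure servers unperturbed, and are protected by noise only where they reach an untrusted node. The lower that boundary lies, the larger the loss in accuracy. From this viewpoint, the protocol of [2] exposes every flush to the untrusted server, so each tier occupies a whole shuffler. We make a flush behave as a link between secure servers.

Shufflers can implement secure addition [7], [8]. They support general computation when an honest majority of users speak twice [9]. Additive randomized encodings [10], [11] give one-round evaluation of general functions against a server that does not collude. These results concern a single computation on one batch.

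Hidden state that outlives its contributors appears in secure stateful aggregation [12], the distributed matrix mechanism [13], and multiparty computation with changing committees [14], [15]. Our secure-server functionality is essentially that of [12]. Those constructions deliver secrets to later parties through keys or private channels. Our users receive no secrets, and we make no computational assumption.

Collusion-robust shuffle privacy follows [16]. Our lower bounds build on the conditional independence arguments of [17], [18].

**Main contributions**:

- We construct `RMTA`, in which two staggered shufflers emulate any number of secure tiers (Sec. III). It counts with error $O(t+\epsilon^{-1}\log^2 n)$ and needs no feedback from the server.
- We find the optimal counting error for all $k$ and $t$, up to logarithmic factors (Sec. IV-C). The lower bounds allow adaptive batches, adaptive encoders, and arbitrary dependence among a user's messages.
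- We show that two shufflers emulate every finite curator mechanism (Sec. IV-D). Without collusion, a statistic that moves by at most one per step can be released with the curator's error plus $2$.

## II. Preliminaries and System Model

We first recall two standard tools (Sec. II-A), and then specify the network (Sec. II-B) and the task (Sec. II-C).

### A. Differential Privacy (DP)

Random variables $V,V'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[V\in T]\le e^\epsilon\Pr[V'\in T]+\delta$ for every set $T$, and likewise with $V$ and $V'$ exchanged.

**Divisible Noise**: Let $\mathrm{sNB}(a,\lambda)$ be the law of the difference of two independent negative binomial variables, each with mass proportional to $\binom{j+a-1}{j}e^{-\lambda j}$ at $j\ge0$. Shapes $a$ add under independent sums. The case $a=1$ is the discrete Laplace law $\mathrm{DLap}(\lambda)$, with mass proportional to $e^{-\lambda|j|}$ on $\mathbb Z$ (see [8]). Adding $\mathrm{DLap}(\lambda)$ to an integer of sensitivity one gives $(\lambda,0)$-DP.

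**Addition by Shuffling**: To *split* $v\in\mathbb Z_q$ is to draw $m$ shares uniformly at random subject to their sum being $v$.

**Proposition 1** ([7], [8]). *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1/2)$, and split each of $h$ values in $\mathbb Z_q$ independently into $m\ge C\log(qh/\gamma)$ shares. For any two lists of values with the same sum, the resulting multisets of $hm$ shares are within total variation distance $\gamma$.*

### B. Concurrent Shuffle System Model

**System Architecture**: Each of the $k$ shufflers holds a multiset, initially empty. User $i$ has an input $x_i$ and independent private coins $r_i$. The initial transcript $\Pi_0$ holds the server's coins. All coins are discrete. Step $i=1,\dots,n$ runs as follows.

1. From $\Pi_{i-1}$, the server determines an encoder and a set of shufflers to flush.
2. User $i$ applies the encoder to $(x_i,r_i)$, obtains $k$ finite multisets of messages, adds one to each shuffler, and leaves.
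3. The chosen shufflers are *flushed*: their contents are appended to the transcript, giving $\Pi_i$, and they are emptied.
4. The server publishes a function of $\Pi_i$.

The *batch* of a flush is the interval of users who arrived since that shuffler was last emptied.

**Threat Model**: All parties follow the protocol, and the shufflers are trusted. The server may collude with a set $K$ of at most $t$ users. Their *view* is $(\Pi_n,(x_j,r_j)_{j\in K})$.

**Definition 1.** A protocol is *$(\epsilon,\delta,t)$-private* if, for every such $K$, the views on any two inputs that differ only at one user outside $K$ are $(\epsilon,\delta)$-indistinguishable.

The case $t=0$ is the privacy requirement of [2].

### C. Continual Counting Model

Let $x_i\in\{0,1\}$ and $S_i=x_1+\dots+x_i$. A protocol with outputs $\hat S_i$ has *error $\alpha$* if, on every input,
$$\Pr\Big[\max_{i\le n}|\hat S_i-S_i|\le\alpha\Big]\ge0.9 .$$
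We write $\alpha^*(k,t)$ for the infimum of the errors of $(\epsilon,\delta,t)$-private protocols with $k$ shufflers.

## III. Proposed Methodology

We describe the schedule of `RMTA` (Sec. III-A), the relay that carries its hidden state (Sec. III-B), and the placement of its noise (Sec. III-C).

### A. Aggregation Timescales

Divide the users into consecutive *cohorts* $\mathcal C_1,\mathcal C_2,\dots$ of size $w>t$. Shuffler $j\bmod2$ is flushed when $\mathcal C_j$ is complete. The $j$-th batch is therefore $\mathcal C_{j-1}\cup\mathcal C_j$, with $\mathcal C_0=\emptyset$. Consecutive batches share a cohort, and that cohort contains an honest user.

### B. `RMTA` Relay and Aggregations

**Secure server**: Let $\mathbb F$ be a finite field that is prime or has characteristic two. The object we emulate keeps a hidden state $s_j\in\mathbb F^D$, with $s_0=0$. In round $j$, it receives a vector $u_i$ from each $i\in\mathcal C_j$ and computes
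$$z_j=s_{j-1}+\sum_{i\in\mathcal C_j}u_i,\qquad y_j=R_jz_j,\qquad s_j=M_jz_j. \tag{1}$$
It releases only $y_j$. The matrices $R_j$ and $M_j$ are public and may depend on earlier releases.

**Relay**: A user masks the part of the closing batch that must stay hidden, and places a correction in the other shuffler.

> **Algorithm 1: the `RMTA` relay.** Set $c_0=0$ and $M_0=0$. For $j=1,2,\dots$:
>
> 1. Each $i\in\mathcal C_j$ draws a mask $\mu_i$ uniformly from $\ker R_j$.
> 2. It deposits $u_i+\mu_i$ in shuffler $j\bmod 2$, and $-M_j\mu_i$ in the other shuffler.
> 3. When $\mathcal C_j$ is complete, shuffler $j\bmod2$ is flushed. The server adds up its contents to obtain $o_j$.
> 4. The server sets $c_j=o_j+M_{j-1}c_{j-1}$ and outputs $R_jc_j$.
>
> To deposit a vector, a user splits each of its coordinates over the prime field of $\mathbb F$, and tags the shares with the coordinate's index.

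**Lemma 1.** *Let $w>t$ and $\gamma\in(0,1/2)$, and use $C\log(|\mathbb F|nD/\gamma)$ shares per coordinate, for a large enough constant $C$. Fix all inputs and all coins other than masks and shares. Then Algorithm 1 outputs exactly the $y_j$ of (1). For $|K|\le t$, the flushed multisets, together with the masks and shares of $K$, can be simulated within total variation distance $\gamma$ from $(y_j)_j$ and $(u_i)_{i\in K}$ alone.*

### C. DP Mechanisms

We now place the noise, in a pattern resembling that of [1]. Groups large enough to outnumber the coalition pay for noise once per released aggregate. Below that size, noise is paid per user. Take $w\ge2t+2$, a height $H\ge0$, and $\lambda=\epsilon/(2H+2)$.

*(i) Secure tiers:* For $0\le h\le H$, partition the cohorts into consecutive runs of $2^h$, called the *nodes* of tier $h$. The state has one coordinate per tier, modulo a large enough prime $q=\mathrm{poly}(n/\epsilon)$. User $i$ supplies
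$$u_i=(x_i+\nu_{i,h})_{h=0}^H,\qquad \nu_{i,h}\sim\mathrm{sNB}\big(2/(2^hw),\lambda\big)\ \text{independently}.$$
Let $R_j$ project onto the coordinates $h$ with $2^h\mid j$, and let $M_j=I-R_j$. Each node's total is then released once, when the node is complete. If $H=0$, all masks and corrections vanish and one shuffler suffices.

*(ii) Optional local tier:* User $i$ also sends $x_i+\mathrm{DLap}(\epsilon/2)$ through an additional shuffler that is flushed at every step.

The estimate $\hat S_i$ adds the totals of the maximal complete nodes, as in the tree mechanism [3], [4]. If the local tier is present, it also adds the local reports of the incomplete cohort.

**Lemma 2.** *For $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\gamma=\delta/4$, this counter is $(\epsilon,\delta,t)$-private. Its error is $O(\mathcal A+\mathcal B)$, where*
$$\mathcal A=\begin{cases}\epsilon^{-1}\big(\sqrt{(n/w)\log n}+\log n\big),&H=0,\\ \epsilon^{-1}\log^2n,&H=\lfloor\log_2n\rfloor,\end{cases}$$
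$$\mathcal B=\begin{cases}w,&\text{without the local tier},\\ \epsilon^{-1}\big(\sqrt{w\log n}+\log n\big),&\text{with it}.\end{cases}$$
*Each user sends $O(\log n\cdot\log(n/(\epsilon\delta)))$ messages.*

## IV. Error Analysis

### A. Analysis Assumptions

**Assumption 1.** $n\ge30$, $0\le t<n$, $0<\epsilon\le1$ and $0<\delta\le n^{-5}$.

The bound $\delta\le n^{-5}$ is used only in the lower bounds.

### B. Preliminary Quantities

Define
$$\Phi_k(t)=\begin{cases}n^{1/3}+\min\{t,\sqrt n\},&k=1,\\ 1+\sqrt t+\min\{t,n^{1/4}\},&k=2,\\ 1+\sqrt t,&k\ge3.\end{cases}$$

Let $d=\lfloor t/2\rfloor$. An interval $J=[a,b]\subseteq[1,s]$ of users is *exposed at time $s$* if every batch that is flushed by time $s$ and meets $J$ lies in $[a-d,b+d]$. The users on either side of such an interval can isolate its contribution. It thus plays the role of a subnet with an untrusted parent in [1], and must carry its own noise.

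### C. Optimal Error of Continual Counting

**Theorem 1.** *There are absolute constants $c,C>0$ such that, under Assumption 1 and for every $k\ge1$,*
$$c\,\Phi_k(t)-1\ \le\ \alpha^*(k,t)\ \le\ \frac C\epsilon\Big(\Phi_k(t)\sqrt{\log n}+\log^2n\Big).$$

With one shuffler, every batch is exposed. Short batches accumulate noise and long batches leave the estimate stale, which gives the $n^{1/3}$ rate already found in [2].

With two shufflers, the state can be handed over secretly. A safe handover, however, occupies both shufflers for more than $t$ steps, during which the server learns nothing. A protocol must either accept error of order $t$ or give up safe handovers, and the latter costs $n^{1/4}$.

A third shuffler reports during the handover. The remaining $\sqrt t$ is the local-model error on the first $t$ users, which no number of shufflers can remove.

### D. Emulation of General Mechanisms

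A *finite curator mechanism* takes inputs $x_i$ that are bit strings of fixed length. It draws a uniform seed $\rho$ of finitely many bits, and outputs a bit string $Y_i=f_i(x_1,\dots,x_i,\rho)$ at step $i$.

**Theorem 2.** *For every finite curator mechanism, $t\ge0$ and $\gamma\in(0,1/2)$, there is a two-shuffler protocol with the following properties.*

1. *The server obtains $Y_i$ by step $i+6t+2$, whenever that step exists. These outputs have exactly the curator's joint law.*
2. *The view of any coalition of at most $t$ users can be simulated within total variation distance $\gamma$ from its inputs and $(Y_1,\dots,Y_n)$.*

*The communication is polynomial in $n$, $t$, $\log(1/\gamma)$, the input and seed lengths, and the total Boolean formula size of the $f_i$.*

**Corollary 1.** *Let $G_i(x_1,\dots,x_i)$ be a statistic with $G_0=0$ and $|G_i-G_{i-1}|\le1$. Suppose a finite $(\epsilon,\delta)$-DP curator mechanism releases it with error $\alpha$. Then for every $\delta'>\delta$, two shufflers release it $(\epsilon,\delta',t)$-privately with error $\alpha+6t+2$.*

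This covers nonlinear statistics such as the number of distinct items and the largest frequency. By Theorem 1, the linear dependence on $t$ is necessary for constant $\epsilon$ and $\log^2n\ll t\le n^{1/4}$.

## V. Comparison to Baselines

The table gives the counting error for constant $\epsilon$, omitting logarithmic factors. The last three columns are optimal by Theorem 1.

| Shufflers | [2], $t=0$ | Ours, $t=0$ | Ours, $t=n^{1/5}$ | Ours, $t=n^{2/5}$ |
|---|---|---|---|---|
| $1$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{2/5}$ |
| $2$ | $n^{1/5}$ | $1$ | $n^{1/5}$ | $n^{1/4}$ |
| fixed $k\ge3$ | $n^{1/(2k+1)}$ | $1$ | $n^{1/10}$ | $n^{1/5}$ |

The lower bound of [2] for separately randomized encoders does not apply to `RMTA`, because the same mask $\mu_i$ enters both deposits of user $i$.

## VI. Conclusion

Two concurrent shufflers can emulate a whole hierarchy of secure servers, and with a short delay they can emulate a trusted curator. For counting, a third shuffler helps only against collusion, and further shufflers gain at most logarithmic factors. We have not determined those factors under collusion, or the optimal dependence on small $\epsilon$. Our protocols assume that parties follow the rules and that both deposits of each user arrive. The general emulation is guaranteed to be efficient only for mechanisms with small formulas.

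## Appendix

### Notation and Preliminaries for the Proofs

For the lower bounds, fix an $(\epsilon,\delta,t)$-private protocol with error $\alpha$, under Assumption 1. Put $B=\lfloor2\alpha\rfloor+1$ and $g=3B$.

Cut $[1,n]$ into consecutive blocks of length $B$, the last possibly shorter, and draw the input as follows.

- Users in odd-numbered blocks are *probes*. They receive independent uniform bits.
- Even-numbered blocks are *beacons*. All users of a beacon receive one common uniform bit, independent of everything else.

At least half of every prefix consists of probes. An interval of length $\ell$ contains at least $\ell/2-B$ probes. An interval of length $g$ contains a full beacon.

An execution is *accurate* if $|\hat S_i-S_i|\le\alpha$ for all $i$. It is *regular* if every $g$ consecutive steps include a flush. Let $N_s$ be the largest number of disjoint intervals that are exposed at time $s$ and each contain a probe. This number is a function of $\Pi_s$.

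Lemmas 3–5 are stated and proved in Appendix C.

### A. Proof of Theorem 1

**Upper bounds.** Apply Lemma 2 with the following parameters.

| Shufflers used | $H$ | Local tier | $w$ | Rate |
|---|---|---|---|---|
| 1 | $0$ | no | $\max\{2t+2,\lceil n^{1/3}\rceil\}$ | $t+n^{1/3}$ |
| 1 | $0$ | yes | $2n$ | $\sqrt n$ |
| 2 | $\lfloor\log_2n\rfloor$ | no | $2t+2$ | $1+t$ |
| 2 | $0$ | yes | $\max\{2t+2,\lceil\sqrt n\rceil\}$ | $\sqrt t+n^{1/4}$ |
| 3 | $\lfloor\log_2n\rfloor$ | yes | $2t+2$ | $1+\sqrt t$ |

In the second row no cohort is ever completed, so only the local shuffler is needed. Each row has error $O(\epsilon^{-1}(\text{Rate}\cdot\sqrt{\log n}+\log^2n))$. The best rate among the rows using at most $k$ shufflers is $O(\Phi_k(t))$.

**Lower bounds.** By Lemma 3, the execution is both accurate and regular with probability at least $0.7$. Since $3/n\le0.1$, Lemma 4 gives an absolute constant $C_2$ such that
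$$\text{if every regular execution has }\max_sN_s\ge m,\text{ then }m\le C_2B^2. \tag{2}$$
As $\alpha\ge(B-1)/2$, it suffices to prove $B=\Omega(\Phi_k(t))$. We will also use that $g>d$ implies $B\ge t/6$.

*Any $k$.* At time $d$, every singleton in $[1,d]$ is exposed, so $N_d\ge d/2$. By (2) and $B\ge1$, we get $B=\Omega(1+\sqrt t)$.

*One shuffler.* In a regular execution, the batches and the unflushed tail partition $[1,n]$ into intervals of length at most $g$. All of them are exposed at time $n$, and at least $n/(2g)$ contain a probe. Thus (2) gives $B=\Omega(n^{1/3})$.

If $g\le d$, every singleton is exposed at time $n$, and (2) gives $B=\Omega(\sqrt n)$. Otherwise $B\ge t/6$. Hence $B=\Omega(\Phi_1(t))$.

*Two shufflers.* It remains to show $B=\Omega(\min\{t,n^{1/4}\})$. Let $W=\lfloor\sqrt n\rfloor$. We may assume $g\le d$ and $W\ge10B$, since otherwise the bound is immediate. We claim that every regular execution has $\max_sN_s\ge W/4$.

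*(Case 1: one shuffler is not flushed during some interval $(a,a+W]\subseteq[1,n]$.)* Put $s=a+W$ and take $i\in(a+g,s]$. The idle shuffler has flushed no batch containing $i$ by time $s$. By regularity, the other shuffler is flushed in every $g$ consecutive steps of $(a,s]$. Any batch that contains $i$ and is flushed by time $s$ therefore lies in $[i-g,i+g]$. So $\{i\}$ is exposed, and
$$N_s\ge (W-g)/2-B\ge W/4 .$$

*(Case 2: both shufflers are flushed in every interval of length $W$.)* Let $I_\ell=((\ell-1)W,\ell W]$ for $1\le\ell\le W$. List the flushes in $I_\ell$ in order of time, breaking ties arbitrarily. Some two consecutive entries belong to different shufflers. By regularity, their times satisfy $\tau'_\ell\le\tau_\ell\le\tau'_\ell+g$.

For odd $\ell\le W-2$, put $J_\ell=(\tau_\ell,\tau'_{\ell+2}]$. Each shuffler is flushed in $[\tau'_\ell,\tau_\ell]$ and again in $[\tau'_{\ell+2},\tau_{\ell+2}]$. Every batch meeting $J_\ell$ thus lies in $(\tau'_\ell,\tau_{\ell+2}]$, which extends $J_\ell$ by at most $g\le d$ on each side. So $J_\ell$ is exposed at time $n$.

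These intervals are disjoint, and $J_\ell\supseteq I_{\ell+1}$ contains a probe. Hence $N_n\ge(W-2)/2\ge W/4$.

The claim and (2) give $B=\Omega(n^{1/4})$. ∎

### B. Proof of Theorem 2 and Corollary 1

We use the following result to reduce the curator's computation to degree three.

**Proposition 2** ([19]). *For every function $f$ between bit strings of fixed lengths, there is a map $\hat f(v,\xi)$ whose coordinates are polynomials of total degree at most three over $\mathbb F_2$, with the following properties. The value $f(v)$ can always be recovered from $\hat f(v,\xi)$. For uniform $\xi$, the law of $\hat f(v,\xi)$ depends only on $f(v)$. The size of $\hat f$ is polynomial in the formula size of $f$.*

Take $w=2t+1$, and let $\mathbb F$ be the smallest field of characteristic two with more than $w$ elements. By Lemma 1, it is enough to give a protocol for the secure server (1) with a perfect simulator.

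We set $M_j=I$ and give each stored quantity a fresh coordinate. Call a quantity *available* if it is an affine function of the state whose coefficients are determined by earlier releases. An available quantity can be released, since $R_j$ reveals its linear part and its constant term is public.

**Construction.** Let $f^{(j)}$ map $(x_1,\dots,x_{jw},\rho)$ to $(Y_i)_{i\in\mathcal C_j}$. Let $\hat f^{(j)}$ be its encoding from Proposition 2, with random string $\xi_j$.

The users of $\mathcal C_1$ create $\rho$ by each adding a uniform bit to every seed coordinate. For each $j$, we then run three stages. Stages for different $j$ overlap in time.

1. In round $j$, the users store their inputs and create $\xi_j$ in the same way as $\rho$. They apply Lemma 5 to the first two factors of every monomial of $\hat f^{(j)}$ of degree at least two. These factors are coordinates of $z_j$.
2. In round $j+1$, Lemma 5 multiplies in the third factor of every cubic monomial.
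3. In round $j+2$, all coordinates of $\hat f^{(j)}$ are available, and they are released.

The server decodes $(Y_i)_{i\in\mathcal C_j}$ at step $(j+2)w$. The delay is at most $3w-1=6t+2$. The seed is uniform, so the outputs have the curator's law.

**Simulation.** Condition on the coalition's coins. Every cohort has an honest user, so $\rho,\xi_1,\xi_2,\dots$ remain independent and uniform.

Now condition on these strings as well. This fixes the operands of every multiplication. Different multiplications use independent coins, so by Lemma 5 their releases are jointly uniform. These releases are therefore independent of $\rho$ and the $\xi_j$, and the simulator samples them uniformly.

The only other releases are the encodings. Given $\rho$, they are independent, and the law of each depends only on the corresponding outputs $Y_i$. The simulator samples them from those outputs.

The dimension $D$ is $O(w)$ times the total size of the inputs, seed and encodings, which gives the communication bound. ∎

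**Proof of Corollary 1.** At step $i$, publish $Y_{i-6t-2}$, or $0$ if $i\le6t+2$. The delay adds at most $6t+2$ to the error. The simulated view is $(\epsilon,\delta)$-DP in each honest input, by post-processing. The real view is therefore $(\epsilon,\delta+(1+e^\epsilon)\gamma)$-DP, and we take $\gamma$ small enough. ∎

### C. Lemmas and Auxiliary Results

**Proof of Lemma 1.** Write $\bar\mu_j=\sum_{i\in\mathcal C_j}\mu_i$, and set $z_0=\bar\mu_0=0$. The $j$-th flush has sum
$$o_j=-M_{j-1}\bar\mu_{j-1}+\sum_{i\in\mathcal C_j}u_i+\bar\mu_j .$$
If $c_{j-1}=z_{j-1}+\bar\mu_{j-1}$, then
$$c_j=o_j+M_{j-1}c_{j-1}=s_{j-1}+\sum_{i\in\mathcal C_j}u_i+\bar\mu_j=z_j+\bar\mu_j .$$
By induction this holds for all $j$. Since $\bar\mu_j\in\ker R_j$, the output is $R_jc_j=y_j$. In particular, the $z_j$, the $y_j$ and the matrices do not depend on masks or shares.

Condition on the masks of $K$. Each $\bar\mu_j$ has an honest summand, so the $\bar\mu_j$ are independent and uniform on the spaces $\ker R_j$. Thus the $c_j$ are independent and uniform on the cosets $\{c:R_jc=y_j\}$.

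The simulator draws the masks and shares of $K$, draws the $c_j$ from these cosets, and computes $o_j=c_j-M_{j-1}c_{j-1}$. Subtracting the deposits of $K$ gives the honest sum of each batch, with exactly the right joint law. For each batch, the simulator assigns this sum to one honest user and zero to the others, splits these values, and adds the shares of $K$.

Given all masks, real shares are independent across batches and coordinates. There are at most $nD\log_2|\mathbb F|$ batch–coordinate pairs. Applying Proposition 1 to each pair with distance $\gamma/(nD\log_2|\mathbb F|)$ completes the proof. ∎

**Proof of Lemma 2.** First suppose that the coalition sees only its own inputs and noise, the released totals, and the local reports.

A complete node of tier $h$ has at least $2^hw-t\ge2^hw/2$ honest users. Their noise has shape at least one, so it is distributed as $\mathrm{DLap}(\lambda)$ plus an independent variable. Distinct nodes have independent noise. One input changes at most $H+1$ totals and one local report, each by at most one. The privacy loss is at most $(H+1)\lambda+\epsilon/2=\epsilon$, and reduction modulo $q$ is post-processing.

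Lemma 1 holds for every fixing of the inputs and noise, and hence jointly with the local reports. For $H=0$, Proposition 1 applies directly. The real protocol is therefore private with additive term $(1+e^\epsilon)\gamma\le\delta$.

For the error, a $\mathrm{DLap}(\lambda)$ variable with $\lambda\le1$ is centered and has subexponential norm $O(1/\lambda)$. By Bernstein's inequality, a sum of at most $m$ independent copies has absolute value
$$O\big(\lambda^{-1}(\sqrt{m\log n}+\log n)\big) \tag{3}$$
except with probability $1/(100n^2)$.

The noise of a complete node is a sum of two copies. An estimate uses at most $n/w$ nodes when $H=0$, and at most $H+1$ nodes when $H=\lfloor\log_2n\rfloor$. Then (3) gives $\mathcal A$.

The incomplete cohort has fewer than $w$ users. Omitting it costs at most $w$. Using its local reports costs (3) with $m=w$ and parameter $\epsilon/2$. This gives $\mathcal B$.

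Finally, take a union bound over all steps and all nodes. On the resulting event, every node total lies in $(-q/2,q/2)$ and is decoded correctly. The message count follows from $D=H+1$ and Lemma 1. ∎

**Lemma 3.** *On the random input defined above, the execution is regular with probability at least $0.8$.*

*Proof.* Let $E_j$ be the event that the $j$-th full beacon, occupying steps $(a,a+B]$, is the first one with no flush. The server learns nothing between flushes. Hence $\Pi_a$ determines whether $E_j$ occurs, and on $E_j$ it also determines $\hat S_{a+B}$.

The beacon's bit is independent of $(\Pi_a,S_a)$, and the two possible values of $S_{a+B}$ differ by $B>2\alpha$. Given $E_j$, the execution is thus inaccurate with probability at least $1/2$. The $E_j$ are disjoint, so $\sum_j\Pr[E_j]\le0.2$. If none occurs, the execution is regular. ∎

**Lemma 4.** *There is an absolute constant $C_1$ such that, for every integer $m\ge1$,*
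$$\Pr\big[\text{accurate and }\max_sN_s\ge m\big]\le C_1B/\sqrt m+3/n .$$

*Proof.* Condition on the beacon bits and the server's coins. The pairs $\omega_j=(x_j,r_j)$ are then independent. We call their joint law the prior.

*Step 1: the transcript as a set of constraints.* A possible transcript $\pi$ of length $s$ fixes the first $s$ encoders and all batches flushed by time $s$. For $J\subseteq[1,s]$, let $Z_J^\pi(\omega_J)$ list the multisets that $J$ contributes to these batches under these encoders. This list is additive over disjoint unions of users. By induction on the steps, $\Pi_s=\pi$ holds exactly when $Z^\pi_{[1,s]}$ equals the list recorded in $\pi$.

For a probe $i\in J$, define under the prior
$$p(\pi,J,i)=\Pr\big[x_i=1\mid Z_J^\pi,\ x_{J\setminus\{i\}}\big].$$

*Step 2: an exposed interval hides its probe.* Fix $s$, an interval $J=[a,b]$ and a probe $i\in J$. Let $K$ be the set of users in $[a-d,b+d]\setminus J$, so that $|K|\le t$.

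Suppose that $J$ is exposed in $\pi$. Given $\omega_K$, the constraints from batches meeting $J$ say exactly that $Z^\pi_J$ takes a specified value. The other constraints do not involve $\omega_J$. Therefore
$$\Pr[x_i=1\mid\Pi_s=\pi,\ \omega_K,\ x_{-i}]=p(\pi,J,i).$$

Given $x_{-i}$, the bit $x_i$ is uniform, and the two laws of $(\Pi_s,\omega_K)$ are $(\epsilon,\delta)$-indistinguishable. Apply Fact 1 below, with probability taken over the whole experiment. The event that $J$ is exposed at time $s$ and $p(\Pi_s,J,i)\notin[1/7,6/7]$ has probability at most $3\delta$. There are at most $n^4$ triples $(s,J,i)$, so the probability that this happens for any of them is at most $3/n$.

*Step 3: disjoint exposed intervals are independent.* Stop at the first $s$ with $N_s\ge m$, and condition on $\Pi_s=\pi$. Whether we stop at $s$ is determined by $\pi$. From $\pi$, choose disjoint exposed intervals $J_1,\dots,J_m$ and probes $i_\ell\in J_\ell$.

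Condition further on $\omega_j$ for all users outside these intervals, and on $(Z^\pi_{J_\ell},x_{J_\ell\setminus\{i_\ell\}})$ for every $\ell$. By Step 1, these values already imply $\Pi_s=\pi$. The conditioning event is therefore a product event under the prior. The bits $x_{i_\ell}$ are now independent with means $p(\pi,J_\ell,i_\ell)$, while all other inputs and $\hat S_s$ are fixed.

If all these means lie in $[1/7,6/7]$, then $S_s$ has conditional variance at least $6m/49$. By the Berry–Esseen theorem, it takes each value with probability at most $C_1/\sqrt m$. At most $B$ integers lie within $\alpha$ of $\hat S_s$. Averaging, and adding the exceptional probability from Step 2, proves the lemma. ∎

The next lemma combines Beaver's triples [20] with the polynomial multiplication of [21].

**Lemma 5.** *Let $w=2t+1<|\mathbb F|$. If $a$ and $b$ are available in round $j$, then $\mathcal C_j$ can make $ab$ available in round $j+1$. Given $a$, $b$ and the coins of any $t$ users, the values released for this purpose are uniform on $\mathbb F^{2w}$.*

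*Proof.* Number the cohort's users $1,\dots,w$, and fix distinct nonzero $e_1,\dots,e_w\in\mathbb F$. Every user adds independent uniform elements to $2t$ fresh coordinates $a_1,\dots,a_t,b_1,\dots,b_t$. User $\ell$ also draws independent uniform $\phi_\ell,\psi_\ell$ and stores $(\phi_\ell,\psi_\ell,\phi_\ell\psi_\ell)$. Put
$$P(X)=a+\sum_{h=1}^ta_hX^h,\qquad Q(X)=b+\sum_{h=1}^tb_hX^h .$$
Round $j$ releases $U_\ell=P(e_\ell)-\phi_\ell$ and $V_\ell=Q(e_\ell)-\psi_\ell$ for all $\ell$. Afterwards,
$$P(e_\ell)Q(e_\ell)=U_\ell V_\ell+U_\ell\psi_\ell+V_\ell\phi_\ell+\phi_\ell\psi_\ell$$
is available. Since $\deg PQ\le w-1$, interpolation expresses $ab=P(0)Q(0)$ as a fixed linear combination of these values.

Given the coalition's coins, the $a_h$ and $b_h$ are independent and uniform. The values of $P$ and $Q$ at the coalition's at most $t$ points are therefore jointly uniform, and so are the corresponding releases. For honest $\ell$, the independent pads $\phi_\ell,\psi_\ell$ make $(U_\ell,V_\ell)$ uniform and independent of the other releases. ∎

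**Fact 1.** *Let $X$ be a uniform bit. Let $V$ be discrete, with conditional laws $P_0,P_1$ given $X$ that are $(\epsilon,\delta)$-indistinguishable for some $\epsilon\le1$. Then $\Pr[X=1\mid V]\in[1/7,6/7]$ except with probability $3\delta$.*

*Proof.* Let $T=\{v:P_1(v)>6P_0(v)\}$. Then $P_1(T)\le eP_0(T)+\delta\le(e/6)P_1(T)+\delta$. So $P_1(T)\le2\delta$ and $P_0(T)\le\delta/3$, which gives $\Pr[V\in T]\le7\delta/6$. The same bound holds with $P_0$ and $P_1$ exchanged. Outside these two sets, the posterior lies in $[1/7,6/7]$. ∎
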